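# Sharp Tolerance Conditions for a Derivative-Free Penalty Decomposition Method for Cardinality-Constrained Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the derivative-free penalty decomposition method of Lapucci, Levato and Sciandrone for minimizing a smooth coercive function over the vectors with at most $s$ nonzero entries. The method uses geometrically increasing penalty parameters $\tau_k$ and step tolerances $\varepsilon_k$. Its published convergence theorem asserts that all cluster points satisfy the Lu–Zhang optimality conditions whenever $\varepsilon_k\to0$. We show that this is false. If $\liminf\tau_k\varepsilon_k>0$, then for almost every coercive linear perturbation of any objective with locally Lipschitz gradient, no cluster point satisfies these conditions. We then characterize the tolerance sequences for which the assertion is true, assuming that the line search multiplies and divides the step by the same integer and that the starting point has exactly $s$ nonzero entries. Two conditions are needed. For nonincreasing tolerances they read $\liminf\tau_k\varepsilon_k=0$ and $\lim\tau_k\varepsilon_k^2=0$. When the second holds, we compute exactly the worst stationarity error of a cluster point. When it fails, we construct a smooth convex function of two variables for which the nonstationary starting point is a cluster point.

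**Keywords** Cardinality constraint · Penalty decomposition method · Derivative-free optimization · Counterexample · Global convergence

**Mathematics Subject Classification** 90C26 · 90C30 · 90C56

## 1 Introduction

Penalty decomposition (PD) methods handle a cardinality constraint by imposing it on a copy of the variables and penalizing the distance between the two copies. Lu and Zhang [1] analyzed this scheme with exact block minimizations. Lapucci, Levato and Sciandrone [2] replaced those minimizations with line searches, obtaining a gradient-based method and a derivative-free one. The former was extended to geometric constraints in [3]. Stronger stationarity properties have been reached by other means, such as exchanges of variables [4, 5] or feasible projected gradient steps [6].

This work concerns the derivative-free method, which explores the coordinate directions until all step lengths fall below a tolerance $\varepsilon_k$. According to [2, Theorem 4.1], its cluster points satisfy the Lu–Zhang conditions for every sequence $\varepsilon_k\to0$. Other derivative-free penalty methods tie the step length to the penalty parameter $\tau_k$ [7, 8]. The closest one is the PD method of Cecere et al. [9] for convex feasible sets, whose stopping rule amounts to $\tau_k\varepsilon_k\to0$. That requirement is a known sufficient condition, and we claim no novelty for it. To our knowledge, it has not been observed that the theorem of [2] needs an additional hypothesis, nor has the weakest such hypothesis been identified.

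Our aim is to determine how much can be proved about this method, in the spirit of the examples that delimit the theory of direct search [10, 11]. We present three contributions:

- (a) If $\liminf\tau_k\varepsilon_k>0$, the method fails on almost every coercive linear perturbation of any objective with locally Lipschitz gradient. This holds for all line search parameters and starting points, and it covers every polynomially decreasing tolerance.
- (b) Suppose that the line search multiplies and divides the step by the same integer, as in the experiments of [2], and that the starting point has exactly $s$ nonzero entries. Then all cluster points satisfy the Lu–Zhang conditions, on all problems, if and only if
$$\liminf_{k\to\infty}\tau_k\varepsilon_k=0\qquad\text{and}\qquad\lim_{k\to\infty}\tau_k\min_{m\le k}\,(\varepsilon_m+1/\tau_m)^2=0 .$$
Under the second condition, we also obtain the exact worst-case stationarity error.
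- (c) If the sparse copy is updated inside the acceptance test, every sequence $\varepsilon_k\to0$ becomes admissible.

The conditions in (b) are strictly weaker than $\tau_k\varepsilon_k\to0$: they can be met with only $O(\log k)$ accurate iterations among the first $k$. The second condition comes from the restart safeguard, whose purpose in [2] is to keep the iterates bounded. The gradient-based results of [2] are not affected.

Section 2 describes the method. Section 3 proves (a). Sections 4 and 5 prove the two directions of (b), and Sect. 6 proves (c). Section 7 lists what remains open.

## 2 Background

Given integers $0<s<n$, we consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\in Y=\{x\in\mathbb R^n:\|x\|_0\le s\},\tag{1}$$

under the hypothesis made in [2].

**Assumption 2.1** The function $f$ is continuously differentiable and coercive.

**Definition 2.1** The *residual* of $x\in Y$ is

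$$R(x)=\min\Big\{\max_{i\in I}|\nabla_if(x)|\ :\ |I|=s,\ x_j=0\text{ for all }j\notin I\Big\}.$$

The point $x$ satisfies the *Lu–Zhang conditions* if $R(x)=0$.

### 2.1 The Derivative-Free Penalty Decomposition Method

Let $q_\tau(x,y)=f(x)+\frac\tau2\|x-y\|^2$, and let $\mathcal D$ be the list $e_1,\dots,e_n,-e_1,\dots,-e_n$. A step $\alpha>0$ along $d\in\mathcal D$ is *acceptable* at $(u,v)$ if

$$q_\tau(u+\alpha d,v)\le q_\tau(u,v)-\gamma\alpha^2.\tag{2}$$

The line search with tentative step $\tilde\alpha$ *fails* if $\tilde\alpha$ is not acceptable. Otherwise, it returns the first $\alpha$ among $\tilde\alpha,\sigma\tilde\alpha,\sigma^2\tilde\alpha,\dots$ such that $\sigma\alpha$ is not acceptable. Algorithm 1 restates Algorithms 4 and 5 of [2].

**Algorithm 1**

```
Input: τ_0 > 0, θ > 1, σ > 1, γ, δ ∈ ]0,1[, x^0 = y^0 ∈ Y,
       {ε_k} ⊂ ]0,1[ with ε_k → 0
for k = 0, 1, ... (with τ = τ_k = θ^k τ_0)
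    run the line searches at (x^k, y^k), with tentative step 1, along d ∈ D
    x_trial = x^k + αd for the first that does not fail (x^k if all fail)
    if q_τ(x_trial, y^k) ≤ f(x^0) then (u,v) = (x^k, y^k)
                                  else (u,v) = (x^0, y^0)
    set the tentative step t_d = 1 for all d ∈ D
    while max_d t_d > ε_k
        for d ∈ D
            run the line search at (u,v) along d with tentative step t_d
            if it fails then t_d = δ t_d
            if it returns α then t_d = α and, if α > ε_k, u = u + αd
        v = a projection of u onto Y (ties broken arbitrarily)
    (x^{k+1}, y^{k+1}) = (u,v)
```

We call a pass through the while loop a *sweep*, and an update of $u$ a *move*. Iteration $k$ is a *restart* if it takes the else branch. We write $z^k\in\{x^k,x^0\}$ for the initial value of $u$ in iteration $k$, and $u^\ell$ for its value after $\ell$ sweeps.

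When a sweep begins, $v$ is a projection of $u$. Hence there is a set $S^\ell$ of $s$ indices, carrying the largest values $|u_i|$, such that $v_i=u_i$ for $i\in S^\ell$ and $v_j=0$ for $j\notin S^\ell$. We call it the *working set* of the sweep.

Finally, $h_k$ denotes the smallest of the numbers $1,\delta,\delta^2,\dots$ that exceeds $\varepsilon_k$. Thus $\varepsilon_k<h_k\le\varepsilon_k/\delta$.

### 2.2 Basic Properties

Let $f^*=\min f$, $\Delta=f(x^0)-f^*$ and $\eta_k=\sqrt{2\theta\Delta/\tau_k}$. Note that $\sum_k\eta_k<\infty$.

**Proposition 2.1** *For every $k$, the following hold.*

*(i) Iteration $k$ terminates, and $q_{\tau_k}(x^{k+1},y^{k+1})\le f(x^0)$.*

*(ii) Let $(u,v)$ be a pair met in the inner loop, and let $u'$ be $u$ or the result of an acceptable step from $u$. Then $f(u')\le f^*+\theta\Delta$ and $\|u'-v\|\le\eta_k$.*

*(iii) For $\ell_1<\ell_2$ and every $i$, we have $|u_i^{\ell_2}-u_i^{\ell_1}|\le2\eta_k+\sum|u_i^{\ell+1}-u_i^\ell|$, where the sum runs over $\ell_1\le\ell<\ell_2$ with $i\in S^\ell$.*

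**Proof** Since $q_{\tau_k}\ge f^*$, each line search is finite. The function $q_{\tau_k}$ never increases in the inner loop, and each move decreases it by at least $\gamma\varepsilon_k^2$. So there are finitely many moves. After the last one, a tentative step larger than $\varepsilon_k$ is reduced at every sweep, and one not larger than $\varepsilon_k$ remains so. Hence the loop ends.

Either the loop starts with $q_{\tau_k}\le f(x^0)$, or its first move leads to $x_{\rm trial}$, where this inequality holds. This proves (i).

We have $q_{\theta\tau}-f^*\le\theta(q_\tau-f^*)$. By (i) for the previous iteration, the loop therefore starts with $q_{\tau_k}\le f^*+\theta\Delta$, and (ii) follows.

For (iii), let $T(t)=\operatorname{sign}(t)\max\{|t|-\eta_k,0\}$. This function is 1-Lipschitz and $|T(t)-t|\le\eta_k$. If $i\notin S^\ell$, then $T(u_i^\ell)=T(u_i^{\ell+1})=0$ by (ii). Summing the increments of $T(u_i^\ell)$ gives the claim. □

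Thus $\{x^k\}$ is bounded, its cluster points are feasible, and acceptable steps do not exceed $2\eta_k$.

Let $\mathcal C$ be a compact convex set containing all points within distance 1 of $\{x: f(x)\le f^*+\theta\Delta\}$. Let $G>0$ bound $\|\nabla f\|_\infty$ on $\mathcal C$. By the mean value theorem,

$$q_\tau(u+\alpha d,v)-q_\tau(u,v)=\alpha\Big[\nabla f(\zeta)^Td+\tau(u-v)^Td+\frac{\tau\alpha}2\Big]\tag{3}$$

for some $\zeta$ between $u$ and $u+\alpha d$. We have $\zeta\in\mathcal C$ if $\alpha$ is acceptable or $\alpha\le1$.

**Proposition 2.2** *Let $H_k=h_k$ if $\sigma=1/\delta$, and $H_k=\max\{\sigma,1/\delta\}\varepsilon_k$ otherwise. The last sweep of iteration $k$ contains no move, and along every direction some step $\alpha\le H_k$ is not acceptable in it. If $x^{k+1}\to\bar x$ along an infinite set $K$, then*

$$R(\bar x)\le\tfrac12\liminf_{k\in K}\tau_kH_k .$$

**Proof** A move leaves a tentative step larger than $\varepsilon_k$, so the last sweep has none. Each of its line searches either fails with $\delta\tilde\alpha\le\varepsilon_k$, or rejects $\sigma\alpha$ with $\alpha\le\varepsilon_k$. If $\sigma=1/\delta$, all steps are powers of $\sigma$, and those not exceeding $\sigma\varepsilon_k$ are at most $h_k$. This gives the first claim.

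Pass to a subsequence that realizes the lower limit and on which the last working set is a fixed set $I$. Then $\bar x_j=0$ for $j\notin I$. For $i\in I$, (3) gives

$$\pm\nabla_if(\zeta^\pm)>-(\tau_k/2+\gamma)H_k,$$

with $\zeta^\pm$ within distance $H_k$ of $x^{k+1}$. It remains to take limits. □

**Remark 2.1** In particular, $\tau_k\varepsilon_k\to0$ is sufficient for all values of the parameters. The proof of [2, Theorem 4.1] identifies $\nabla_xq_{\tau_k}(x^{k+1}+te_i,y^{k+1})^Te_i$ with $\nabla_if(x^{k+1}+te_i)$ when $x_i^{k+1}=y_i^{k+1}$. These quantities differ by $\tau_kt$, where $t$ may be of order $\varepsilon_k$.

## 3 A Failure Result for Almost Every Problem

In this section, the line search parameters are arbitrary. We first show that the method may never leave its starting point.

**Proposition 3.1** *Let $x^0\in Y$ and $0<g<\frac12\liminf\tau_kh_k$. There is a strongly convex quadratic $f$ such that $x^k=x^0$ for all $k$ and $R(x^0)=g$.*

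**Proof** Choose $L>0$ such that $(L+\tau_k)h_k>2g$ for all $k$, and let

$$f(x)=\frac L2\|x-x^0\|^2-g\sum_{i=1}^n(x_i-x_i^0).$$

At $(x^0,x^0)$, an acceptable step must satisfy $(L+\tau_k)\alpha\le2g$. Thus the steps $1,\delta,\dots,h_k$ fail in turn, and the loop ends without a move. □

**Example 3.1** Take $x^0=0$, $\tau_0=1$ and $\theta=1.1$, as in the experiments of [2], and let $\varepsilon_k=1/(k+2)$. Since $(2+\tau_k)\varepsilon_k>1/10$, the proof applies with $L=2$ and $g=1/20$. For $f(x)=\|x\|^2-\frac1{20}\sum_ix_i$, the method stays at the origin, where no partial derivative vanishes. This contradicts [2, Theorem 4.1].

The next result shows that failure is the typical outcome. Let $\Lambda$ be the countable additive group generated by the numbers $\sigma^i\delta^j$, $i,j\in\mathbb N$. All iterates lie in $x^0+\Lambda^n$.

**Theorem 3.1** *Let $\liminf\tau_k\varepsilon_k>0$ and $x^0\in Y$.*

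*(i) If a cluster point $\bar x$ has $s$ nonzero entries and $R(\bar x)=0$, then $\bar x_i\in x_i^0+\Lambda$ for all $i$ in its support.*

*(ii) Let $\nabla f$ be locally Lipschitz. For almost every $c\in\mathbb R^n$ such that $f(x)-c^Tx$ is coercive, Algorithm 1 applied to this function has no cluster point satisfying the Lu–Zhang conditions.*

**Proof** (i) Let $I$ be the support of $\bar x$, and let $a>0$ satisfy $\tau_k\varepsilon_k\ge2a$ for all $k$. Choose $r>0$ such that, for $i\in I$, we have $|\bar x_i|>2r$ and $|\nabla_if(x)|<a$ whenever $\|x-\bar x\|_\infty\le2r$. Choose $k_0$ with $\eta_{k_0}\le r/2$.

Consider a sweep of an iteration $k\ge k_0$ that ends with $\|u_I^{\ell+1}-\bar x_I\|_\infty\le r$. By Proposition 2.1(ii), its working set is $I$ and $\|v-\bar x\|_\infty\le3r/2$. So all its points, and all acceptable trial points, are within $2r$ of $\bar x$ in the maximum norm.

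The first move along a coordinate $i\in I$ would start from $u_i=v_i$. By (3), it would satisfy $\tau_k\alpha/2<a$, which is incompatible with $\alpha>\varepsilon_k$. Hence $u_I^\ell=u_I^{\ell+1}$.

We repeat this argument backwards, until we reach a restart or the beginning of iteration $k_0$. It follows that, if $k\ge k_0$ and $\|x_I^{k+1}-\bar x_I\|_\infty\le r$, then $x_I^{k+1}$ equals $x_I^0$ or $x_I^{k_0}$. Therefore $\bar x_I$ is one of these two vectors.

(ii) Suppose that a cluster point $\bar x$ satisfies the Lu–Zhang conditions for the perturbed function, with index set $I$. Then $c_I=\nabla_If(\bar x)$.

If $\|\bar x\|_0=s$, then (i) places $c_I$ in a countable set that does not depend on $c$. If $\|\bar x\|_0<s$, then $c_I$ lies in the image of a coordinate subspace of dimension $s-1$ under the locally Lipschitz map $\nabla_If$. This image is a null set of $\mathbb R^s$. Since there are finitely many index sets and coordinate subspaces, $c$ belongs to a fixed null set. □

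## 4 A Convergence Result for Irregular Tolerances

We now consider sequences for which $\tau_k\varepsilon_k$ may oscillate. In this section and the next, we make the following assumption, which holds for the values $\sigma=2$, $\delta=1/2$ used in [2].

**Assumption 4.1** The number $\sigma=1/\delta$ is an integer.

All steps are then powers of $\sigma$, and every move in iteration $k$ is a multiple of $h_k$. This is the lattice structure familiar from pattern search [12]. We define

$$r_k=\min_{m\le k}\,(\varepsilon_m+1/\tau_m)$$

and consider the conditions

$$\liminf_{k\to\infty}\tau_k\varepsilon_k=0,\tag{C1}$$

$$\lim_{k\to\infty}\tau_kr_k^2=0.\tag{C2}$$

For nonincreasing tolerances, (C2) is equivalent to $\tau_k\varepsilon_k^2\to0$. Below, $C$ denotes constants independent of $k$.

First, we show that the infeasibility is governed by the best accuracy reached so far.

**Proposition 4.1** *We have $\|x^{k+1}-y^{k+1}\|\le Cr_k$.*

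**Proof** Let $\mu(u)$ be the $(s+1)$-th largest of the values $|u_i|$, so that $\mu(x^k)=\|x^k-y^k\|_\infty$. Fix $m$. We apply Proposition 2.2 and (3) to the directions that point towards zero outside the last working set of iteration $m$, and obtain

$$\mu(x^{m+1})\le h_m/2+(G+\gamma)/\tau_m .$$

Let $\sigma^p$ be the smallest power of $\sigma$ exceeding both $4G/\tau_m$ and $\frac43\mu(x^{m+1})$, and set $\beta=\frac34\sigma^p$. Then $\beta\le C(\varepsilon_m+1/\tau_m)$. It suffices to prove that $\mu\le\beta$ at the end of all later sweeps.

A restart gives $\mu=0$. Moreover, $\mu(u)\le\max_{j\notin S^\ell}|u_j|$, with equality when the sweep begins. So we only have to exclude a move that takes some $u_j$, $j\notin S^\ell$, from $t$ to $t'$ with $|t|\le\beta<|t'|$. Its length $\alpha$ would satisfy $\frac\tau2(t'^2-t^2)\le G\alpha$, where $G/\tau<\sigma^p/4$.

- If $tt'\ge0$, then $\alpha=|t'|-|t|$. Hence $|t'|\le2G/\tau<\beta$, a contradiction.
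- If $tt'<0$, then $\alpha=|t|+|t'|$, and so $|t'|-|t|\le2G/\tau$. Hence $|\beta-\alpha/2|\le G/\tau<\sigma^p/4$. This is impossible, since $\alpha/2\le\sigma^p/2$ or $\alpha/2\ge\sigma^p$. □

The update of $\tau_k$ increases $q_{\tau_k}$ by $O(\tau_kr_k^2)$, and these amounts need not be summable under (C2). The next result avoids the difficulty. Its proof replaces the quadratic penalty outside the working set with a function of linear growth that still accounts for every move. For iteration $k$, define

$$E_k=\frac{\tau_k}2\sum_\ell\sum_{i\in S^\ell}(u_i^{\ell+1}-u_i^\ell)^2 .$$

**Proposition 4.2** *For every $k$,*

$$f(x^{k+1})\le f(z^k)-E_k+C\eta_k,\tag{4}$$

$$\|x^{k+1}-z^k\|_1\le2n\eta_k+\frac{2E_k}{\tau_kh_k}.\tag{5}$$

**Proof** Each nonzero increment in $E_k$ has absolute value at least $h_k$. So (5) follows from Proposition 2.1(iii).

To prove (4), write $\tau=\tau_k$ and $\kappa=G/\tau$. Consider the intervals $W_p=[\sigma^p/2-\kappa,\sigma^p/2+\kappa]$, $p\in\mathbb Z$. For $r\ge0$, let $\omega(r)=\tau r$ if $r$ belongs to some $W_p$, and $\omega(r)=\min\{\tau r,2G\}$ otherwise. Define

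$$\psi(t)=\int_0^{|t|}\omega(r)\,dr .$$

If $W_p\subset[0,\infty[$, the integral of $\omega$ over $W_p$ equals $G\sigma^p$.

We claim that $\psi(t)\le8G|t|$. This is clear for $|t|\le2\kappa$. Otherwise, $\omega$ can exceed $2G$ in $[0,|t|]$ only on intervals $W_p\subset[0,\infty[$ with $\sigma^p\le3|t|$. Since $\sigma\ge2$, these contribute at most $6G|t|$, and the claim follows.

Now let a move of length $\alpha$ take $u_j$, $j\notin S^\ell$, from $t$ to $t'$. It increases $f$ by at most $\min\{G\alpha,\frac\tau2(t^2-t'^2)\}$. We show that

$$\min\Big\{G\alpha,\ \frac\tau2(t^2-t'^2)\Big\}\le\psi(t)-\psi(t').\tag{6}$$

If $|t'|\ge|t|$, this follows from $\omega(r)\le\tau r$. Let $|t'|<|t|$ and $J=[|t'|,|t|]$. If $\omega(r)=\tau r$ on all of $J$, then (6) is immediate. Otherwise, there are two cases.

- If $tt'\ge0$, then $J$ has length $\alpha$ and $|t|>2\kappa$. The function $\min\{\tau r,2G\}\le\omega(r)$ is concave, nonnegative, and equal to $2G$ at the right endpoint of $J$. Its integral over $J$ is thus at least $G\alpha$.
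- If $tt'<0$, then $J$ has midpoint $\alpha/2$, where $\alpha=\sigma^p$ for some $p$. Since $J$ is not contained in $W_p$, it contains $W_p$. The integral of $\omega$ over $J$ is again at least $G\alpha$.

This proves (6). Consequently, no move of sweep $\ell$ increases

$$f(u)+\frac\tau2\sum_{i\in S^\ell}(u_i-v_i)^2+\sum_{j\notin S^\ell}\psi(u_j).$$

Indeed, for moves within $S^\ell$ this function changes exactly as $q_\tau$ does.

Let $\Phi(u)=f(u)+\min_{|S|=s}\sum_{j\notin S}\psi(u_j)$. Since $\psi$ increases with $|t|$, the minimum at $u^\ell$ is attained by $S^\ell$. Therefore

$$\Phi(u^{\ell+1})\le\Phi(u^\ell)-\frac\tau2\sum_{i\in S^\ell}(u_i^{\ell+1}-u_i^\ell)^2 .$$

Summing over the sweeps, and using $f\le\Phi$ and $\Phi(z^k)\le f(z^k)+8Gn\eta_k$, we obtain (4). □

We need one more technical result, which says that an accurate iteration started near a nonstationary point makes a definite progress.

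**Proposition 4.3** *Let $a>0$, and let $K$ be an infinite set along which $\tau_kh_k\le2a$, $z^k\to\bar x$ and $E_k\to0$. Then $|\nabla_if(\bar x)|\le a$ whenever $\bar x_i\ne0$.*

**Proof** Assume by contradiction that $\bar x_i\neq0$ and $\phi(\bar x)>a$, where $\phi(u)=-\nabla f(u)^Td$ and $d=\pm e_i$. Fix $g\in\,]a,\phi(\bar x)[$. Let $\alpha_k$ be the largest power of $\sigma$ with $\tau_k\alpha_k/2\le g$, so that $\alpha_k\ge h_k$. Passing to a subsequence, $\tau_k\alpha_k/2\to g_0\in[g/\sigma,g]$. We can choose $g_1,g_2$ with

$$g_0<g_1<g_2<\min\{\phi(\bar x),\sigma g_0\}.$$

Let $k\in K$ be large. Every acceptable step, and every step not exceeding $\alpha_k$, has length $o(1)$. So, whenever (3) is applied to such a step in sweep $\ell$, we have $\phi(\zeta)=\phi(u^\ell)+o(1)$, uniformly in $\ell$.

Call sweep $\ell$ *steep* if $\phi(u^\ell)\ge g_1$ and $|u_i^\ell|\ge|\bar x_i|/2$. In a steep sweep, $i\in S^\ell$. By (3), as long as $u_i=v_i$, no step along $-d$ is acceptable, while every step $\alpha\le\alpha_k$ along $d$ is acceptable. By Proposition 2.2, a steep sweep is not the last one.

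In such a sweep, the line search along $d$ either fails or produces a move of length at least $\alpha_k$, possibly followed by a move along $-d$. Both lengths are powers of $\sigma$. Hence $|u_i^{\ell+1}-u_i^\ell|$ is zero or at least $\alpha_k/2$, and

$$\sum_{\ell\text{ steep}}|u_i^{\ell+1}-u_i^\ell|\le\frac{4E_k}{\tau_k\alpha_k}\to0 .\tag{7}$$

The first sweep is steep, with $\phi(u^0)>g_2$. Let $\ell_2$ be the first sweep that is not steep. By (7), we must have $\phi(u^{\ell_2})<g_1$. Let $\ell_1<\ell_2$ be the last index with $\phi(u^{\ell_1})>g_2$. Since $\phi$ is uniformly continuous on $\mathcal C$, the distance $\|u^{\ell_2}-u^{\ell_1}\|_\infty$ is bounded away from zero.

By (3), the first move of a working coordinate in a sweep has length $\alpha\le2G/\tau_k$, and a subsequent opposite move has length at most $2\alpha+2G/\tau_k$. The net change is thus at most $4G/\tau_k$. Proposition 2.1(iii) then gives $\ell_2-\ell_1\ge c\tau_k$ for some constant $c>0$.

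For $\ell_1<\ell<\ell_2$, no step $\alpha\ge\sigma\alpha_k$ along $d$ is acceptable, because $g_2<\sigma g_0$. Tentative steps do not exceed 1. So, after $O(\log\tau_k)$ of these sweeps, each remaining one makes a move of length exactly $\alpha_k$ along $d$.

This move cannot be undone in the same sweep. Indeed, for the step $\alpha_k$ along $-d$, the bracket in (3) equals $\phi(\zeta)-\tau_k\alpha_k/2>0$. The sum in (7) is therefore at least $(c\tau_k-O(\log\tau_k))\,\alpha_k/2$, which tends to $cg_0>0$. This is a contradiction. □

We can now prove the convergence result.

**Theorem 4.1** *Let Assumptions 2.1 and 4.1 and condition (C2) hold. If $\|x^0\|_0=s$, every cluster point $\bar x$ of Algorithm 1 satisfies*

$$R(\bar x)\le\tfrac12\liminf_{k\to\infty}\tau_kh_k .\tag{8}$$

*If $\|x^0\|_0<s$, the same is true, except possibly when $\bar x=x^0$ and $f(x^k)\to f(x^0)$.*

**Proof** We may assume that the right-hand side of (8) is finite. Fix a larger number $a$. Call iteration $k$ *fine* if $\tau_kh_k\le2a$, and *coarse* otherwise. Infinitely many iterations are fine. Split the iterations into blocks, opening a new block at each restart.

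We first show that

$$\sum_{k=j}^{j'}E_k\to0\quad\text{as }j\to\infty,\text{ uniformly over }j'\ge j\text{ in the block of }j.\tag{9}$$

If there are finitely many restarts, then (4) gives $\sum_kE_k<\infty$, and (9) follows. Otherwise, let $k_1<k_2$ be consecutive restarts. The test at $k_2$, Proposition 4.1 and (C2) give

$$f(x^{k_2})>f(x^0)-\frac{\tau_{k_2}}2\|x^{k_2}-y^{k_2}\|^2=f(x^0)-o(1).$$

Summing (4) from $k_1$ to $k_2-1$, with $z^{k_1}=x^0$, we obtain (9). In this case we also have $f(x^k)\to f(x^0)$, because $f(x^{k_2})-o(1)\le f(x^k)\le f(x^0)$ for $k_1<k\le k_2$.

By (5) and (9), if the iterations $j,\dots,j'$ are all coarse and lie in one block, then

$$\|x^{j'+1}-z^j\|\to0\quad\text{as }j\to\infty.\tag{10}$$

Let $x^{k+1}\to\bar x$ along an infinite set. If infinitely many of these $k$ are fine, then $R(\bar x)\le a$ by Proposition 2.2. Otherwise, let $j\le k$ be the smallest index such that $j,\dots,k$ are coarse and lie in one block. Then $j\to\infty$, and $z^j\to\bar x$ by (10). Along a subsequence, one of the following cases occurs.

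(i) Iteration $j$ is not a restart. Then $j-1$ is fine and $z^j=x^j$. Proposition 2.2 gives $R(\bar x)\le a$.

(ii) Iteration $j$ is a restart. Then $\bar x=x^0$, there are infinitely many restarts, and $f(x^k)\to f(x^0)$. All blocks are finite, so infinitely many of them contain a fine iteration. Let $K$ collect the first fine iteration of each such block. Along $K$, we have $z^k\to x^0$ by (10) and $E_k\to0$ by (9). If $\|x^0\|_0=s$, Proposition 4.3 gives $R(x^0)\le a$.

Since $a$ is arbitrary, the proof is complete. □

**Remark 4.1** Under (C1), the exception cannot occur when $f$ is convex and $x^0=0$. Indeed, Proposition 2.2 provides a cluster point $\hat x$ with $R(\hat x)=0$, which minimizes $f$ on a coordinate subspace of dimension $s$. If $f(x^k)\to f(0)$, then the origin minimizes $f$ on the same subspace, and so $R(0)=0$.

## 5 An Example with a Recurrent Starting Point

In this section, we show that (C2) cannot be weakened. In the example, the first variable must leave the support, but it cannot be brought close enough to zero. The growing penalty on it eventually forces a restart.

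**Theorem 5.1** *Let Assumption 4.1 hold, and suppose that (C2) fails. There exist a convex coercive function $f\in C^\infty(\mathbb R^2)$ and a point $x^0$ with one nonzero entry such that, for $s=1$, we have $R(x^0)>0$ and $x^0$ is a cluster point of Algorithm 1.*

**Proof** Let $\tau_kr_k^2\ge b>0$ for $k$ in an infinite set $K$. Fix a convex coercive function $\chi\in C^\infty(\mathbb R)$ with $\chi(t)=-t$ for $t\le1$, and let $M=8\sigma$. Given $A\ge1$, a power $\lambda$ of $\sigma$ with $A\lambda\le1$, and $g\in[A\lambda,2A\lambda]$, define

$$f(x)=g\lambda\big[\chi(x_1/\lambda)+M\chi(x_2/\lambda)\big],\qquad x^0=(\xi,0),\qquad\xi=-\frac\lambda{\sigma+1}.$$

We have $f(x)\ge-gx_1-Mgx_2$, with equality when $x_1,x_2\le\lambda$. In particular, $R(x^0)=g$. Moreover, $\Delta\le C_1A\lambda^2$, where $C_1$ depends only on $\sigma$ and $\chi$.

*Step 1: choice of $A$ and $\lambda$.* Fix $A\ge 1$ with $A>1352\,\sigma^4C_1/b$. In iteration $k$, write

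$$\tau=\tau_k,\qquad c=g/\tau,\qquad\nu=\tau/(\tau+2\gamma).$$

There is a threshold $T$, independent of $\lambda$ and $g$, such that $\tau\ge T$ implies

$$\nu\ge1/2,\qquad\eta_k\le|\xi|/4,\qquad2Mc\le|\xi|/4 .$$

We will enlarge $T$ once in Step 2, again independently of $\lambda$ and $g$. We then take $\lambda$ so small that $\tau_kh_k>4MA\lambda$ for the finitely many $k$ with $\tau_k<T$. No move occurs in those iterations, since acceptable steps at $(x^0,x^0)$ satisfy $\tau\alpha\le2Mg$. From now on, $\tau\ge T$.

Set $c_1=c$, $c_2=Mc$ and $w_i=u_i-v_i$. Where $f$ is linear, $q_\tau$ depends on $w_i$ through $\frac\tau2(w_i-c_i)^2$. If $v_i\le3\lambda/4$, the steps that decrease this expression keep $u_i\le\lambda$, and all other steps are unacceptable because $\chi(t)\ge-t$. We obtain the following rule.

> (F) If $v_i\le3\lambda/4$, a step $\alpha$ along $\pm e_i$ is acceptable if and only if it directs $w_i$ towards $c_i$ and $\alpha\le2\nu|w_i-c_i|$. Every such step strictly decreases $|w_i-c_i|$.

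Consider a working coordinate with $v_i\le3\lambda/4$. By (F), its net change in a sweep lies in $[0,2c_i]$. If it moves along $+e_i$, the length exceeds $c_i/\sigma$. A subsequent opposite move is strictly shorter, hence at most half as long. So the net change then exceeds $c_i/(2\sigma)$.

*Step 2: the possible iterates.* We say that $x$ is of *type I* if $x_1=\xi$, and of *type II* if $x_2>\lambda/2$. We claim that every $x^k$ is of one of these types. Since $x^0$ is of type I, it suffices to examine one inner loop. Recall that a coordinate with $|u_i|>\eta_k$ at the beginning of a sweep is the working one.

Type II is preserved by every sweep. Indeed, $u_2$ cannot decrease if $u_2\le3\lambda/4$, and it never decreases by more than $\eta_k<\lambda/4$.

Suppose that $z^k$ is of type I. If $h_k>2\nu c$, the first coordinate never moves, and $x^{k+1}$ is of type I.

Let $h_k\le2\nu c$. By (F) and Proposition 2.2, the loop cannot end while the working coordinate is at most $3\lambda/4$. In particular, the first coordinate moves, for the first time in some sweep $\ell_0$. In sweep $\ell$, all tentative steps lie between $\delta^\ell$ and $\max\{\delta^\ell,2\eta_k\}$. Hence $\delta^{\ell_0}\le2c$, and from sweep $\ell_0$ on all tentative steps are at most $\lambda\le\tau c$.

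The first coordinate remains the working one while $u_1<-|\xi|/4$. It advances by at most $2c\le4A\lambda/\tau$ per sweep. So this phase lasts at least $3\tau/(16A(\sigma+1))$ sweeps, counted from $\ell_0$.

We show that the second coordinate settles during this phase. Let $e=|u_2-Mc|$, and suppose that $e>2\sigma c$. The line search towards $Mc$ either fails with a tentative step larger than $2c$, or makes a move whose length $\alpha>2c$ is the largest power of $\sigma$ not exceeding $2\nu e$. Thus $O(\log\tau)$ sweeps pass between two moves.

These lengths are nonincreasing and take $O(\log\tau)$ values. Moves with the same length $\alpha$ start from distinct points of a translate of $\alpha\mathbb Z$, at distance less than $\sigma\alpha$ from $Mc$. So there are at most $2\sigma$ of them. After $O(\log^2\tau)$ sweeps, we therefore have $e\le2\sigma c$. After $O(\log\tau)$ further sweeps, the tentative step along $+e_2$ is at most $4\sigma c$. Both bounds persist while the working set is $\{1\}$. The implied constants depend only on $\sigma$, and we enlarge $T$ so that all this happens within the phase.

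From then on, $u_2\ge6\sigma c$ while the working set is $\{1\}$. Since $u_1$ advances by at most $2c$ per sweep, the working set becomes $\{2\}$ while $u_1$ is still negative. Let $t\ge|u_1|$ be the value of $u_2$ at that time.

In the next sweep, the tentative step along $+e_2$ is acceptable, because $4\sigma c\le2\nu Mc$. So $u_2$ increases by more than $Mc/(2\sigma)=4c$, and it stays above $t+4c$ as long as it is the working coordinate. Meanwhile, $|u_1-c|$ does not increase, which gives $|u_1|\le t+2c$. Hence the working set remains $\{2\}$, and the loop ends with $u_2>3\lambda/4$. This proves the claim.

*Step 3: choice of $g$.* For $k\in K$, let $\beta_k$ be the largest power of $\sigma$ not exceeding $A\lambda r_k/2$. Let $m=m(k)$ be the last index $m\le k$ with $h_m<\beta_k$, if there is one. Neither quantity depends on $g$.

If $m$ exists, then $\varepsilon_m<r_k/2$. Hence $1/\tau_m>r_k/2$ and $\tau_m\beta_k<A\lambda$. The condition

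$$\operatorname{dist}(g/\tau_m,\ \beta_k\mathbb Z)\ge\beta_k/3\tag{11}$$

is periodic in $g$, with period $\tau_m\beta_k$, and it holds on one third of each period. So it defines a subset $\Gamma_k$ of $[A\lambda,2A\lambda]$ of measure at least $A\lambda/6$. If $m$ does not exist, let $\Gamma_k$ be the whole interval.

By the reverse Fatou lemma, some $g$ belongs to infinitely many $\Gamma_k$. We fix such a $g$ and keep only the corresponding indices in $K$.

*Step 4: conclusion.* Assume by contradiction that $x^k$ is of type II for all large $k$. Let $k\in K$ be large. Since $\beta_k\to0$, the index $m(k)$ is large too, if it exists.

All moves in iterations $m+1,\dots,k$ are multiples of $\beta_k$. The same holds for iterations $0,\dots,k$ if $m$ does not exist. Taking restarts into account, we have two cases.

(i) $x_1^{k+1}\in\xi+\beta_k\mathbb Z$. The ratio $\lambda/\beta_k$ is a nonnegative power of $\sigma$, and hence is congruent to $\pm1$ modulo $\sigma+1$. Therefore $|x_1^{k+1}|\ge\beta_k/(\sigma+1)$.

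(ii) $x_1^{k+1}\in x_1^{m+1}+\beta_k\mathbb Z$. Proposition 2.2 and (F), applied to iteration $m$, give

$$2\nu\,|x_1^{m+1}-g/\tau_m|<h_m\le\beta_k/2,$$

where $\nu\to1$. By (11), we get $|x_1^{k+1}|\ge\beta_k/13$.

In both cases, $|x_1^{k+1}|\ge\beta_k/(13\sigma)\ge A\lambda r_k/(26\sigma^2)$. Since $y_1^{k+1}=0$, Proposition 2.1(i) yields

$$C_1A\lambda^2\ge\Delta\ge\frac{\tau_k}2(x_1^{k+1})^2\ge\frac{bA^2\lambda^2}{1352\,\sigma^4},$$

which contradicts the choice of $A$. Thus infinitely many iterates are of type I. They satisfy $|x_2^k|\le\eta_k$, so they converge to $x^0$. □

If (C1) holds, infinitely many iterates of this example are of type II as well, and the method restarts infinitely often. Our main result now follows.

**Theorem 5.2** *Fix the parameters and the tolerances of Algorithm 1, subject to Assumption 4.1. The following statements are equivalent.*

*(i) For all $n$ and $s$, all $f$ satisfying Assumption 2.1, and all $x^0$ with $\|x^0\|_0=s$, every cluster point satisfies the Lu–Zhang conditions.*

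*(ii) The same holds for $n=2$, $s=1$ and convex coercive functions of class $C^\infty$.*

*(iii) Conditions (C1) and (C2) hold.*

*Moreover, under (C2), the supremum of $R(\bar x)$ over the cluster points of all runs in (i) equals $\frac12\liminf\tau_kh_k$.*

**Proof** Clearly (i) implies (ii). Since $\varepsilon_k<h_k\le\sigma\varepsilon_k$, Proposition 3.1 and Theorem 5.1 show that (ii) implies (iii), and Theorem 4.1 shows that (iii) implies (i). The last assertion combines (8) with Proposition 3.1. □

**Example 5.1** Fix indices $k_1<k_2<\dots$ with $\tau_{k_1}>1$. Let $\varepsilon_k=\tau_k^{-2}$ at these indices, and $\varepsilon_k=1/(k+2)$ elsewhere. Then (C1) holds. For $k_j\le k<k_{j+1}$, the quantity $r_k$ has the order of $\min\{1/\tau_{k_j},1/k\}$. So (C2) holds if and only if

$$\tau_{k_{j+1}}/\tau_{k_j}^2\to0 .$$

The penalty parameter may thus be almost squared between two accurate iterations. Indices growing like $(3/2)^j$ guarantee convergence in the sense of Theorem 5.2, whereas $k_j=2^j$ does not.

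## 6 A Method with Arbitrary Tolerances

Both conditions arise because $v$ is frozen during the line searches. Consider the function

$$p_\tau(u)=\min_{y\in Y}q_\tau(u,y)=f(u)+\frac\tau2\operatorname{dist}(u,Y)^2,$$

which is the distance penalty used in proximal distance algorithms [13]. Evaluating it requires one value of $f$ and one projection.

**Proposition 6.1** *Let Assumption 2.1 hold. Replace $q_\tau(\cdot,v)$ with $p_\tau$ in (2) and in the restart test. Then, for all parameters, all $x^0\in Y$ and all $\varepsilon_k\to0$, the sequence $\{x^k\}$ is bounded and every cluster point satisfies the Lu–Zhang conditions.*

**Proof** The proof of Proposition 2.1(i) gives $p_{\tau_k}(x^{k+1})\le f(x^0)$. So the sequence is bounded and its cluster points are feasible. As in Proposition 2.2, along every direction $d$ some step $\alpha\le H_k$ is not acceptable at $x^{k+1}$.

Let $S$ index the $s$ largest entries of $x^{k+1}$ in absolute value, and let $d=\pm e_i$ with $i\in S$. Then $\operatorname{dist}(x^{k+1}+\alpha d,Y)\le\operatorname{dist}(x^{k+1},Y)$, and therefore

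$$f(x^{k+1}+\alpha d)-f(x^{k+1})>-\gamma\alpha^2 .$$

Take a convergent subsequence on which $S$ is constant. Its limit $\bar x$ vanishes outside $S$, and the mean value theorem gives $\nabla_if(\bar x)=0$ for all $i\in S$. □

## 7 Conclusions

We have shown that vanishing tolerances do not make the derivative-free PD method of [2] convergent, and that its failure is generic when $\tau_k\varepsilon_k$ stays away from zero. For an integer step factor and starting points with exactly $s$ nonzero entries, conditions (C1) and (C2) are necessary and sufficient, so no weaker hypothesis on the tolerances can be used.

Two cases are not settled. When Assumption 4.1 fails, our results cover $\tau_k\varepsilon_k\to0$ and $\liminf\tau_k\varepsilon_k>0$, but not the sequences in between. When $\|x^0\|_0<s$, we have not excluded, outside the setting of Remark 4.1, that $x^0$ itself violates (8) in a run with $f(x^k)\to f(x^0)$.
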